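# Proximal dynamics with private metrics in multi-agent network games: convergence in the plane, oscillation in space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a proximal network game, each agent trades a private convex cost against its distance from a weighted average of its neighbors. The model lets each agent measure this distance with its own weight matrix, yet the global convergence theory for distributed dynamics requires proportional weight matrices. We show that the need for this requirement depends on the dimension of the agents' states. In the plane, the dynamics converge for all convex costs and all initial conditions if the mismatch between the weights is below a threshold of the order of the square root of the spectral gap of the network. This holds although the update map need not be nonexpansive in any Hilbert norm. The order of the threshold is sharp on every undirected network whose edge weights are bounded below. In dimension three or higher the threshold is zero: on every network, every non-proportional choice of weights admits strongly convex costs with persistent oscillations. We also derive a dwell-time guarantee for switching networks.

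## I. Introduction

### A. Motivation: Agents that measure distance differently

Proximal dynamics describe agents that repeatedly respond to the average state of their neighbors. They include constrained consensus, opinion formation with stubborn agents, and the coordination of mobile robots [1]–[4].

When the states are vectors, agents need not agree on what "close" means. One robot may tolerate lateral separation from its team better than another, and two people may rank the same topics differently. Even in a designed system, calibration errors make nominally equal weights slightly different. It is therefore important to know whether convergence survives a mismatch between the agents' metrics.

### B. Literature overview: Proximal network games and area contraction

Cenedese, Kawano, Grammatico and Cao [1] formulate the game with an arbitrary weight $Q_i\succ0$ for each agent. Their convergence results, which build on [2], then select the weights to suit the network. In the distributed case, these weights are multiples of the identity. Convergence with identity weights on every strongly connected network with self-loops is proved in [3, Th. 1]. These proofs show that the update map is averaged in some Hilbert norm.

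Heterogeneous matrix weights appear in the opinion games of [5], where the two endpoints of an edge share one penalty, so that the game has a potential. Slightly expansive maps are treated in [6], with local convergence under a regularity assumption. Neither approach gives global convergence with private weights.

Our planar argument borrows from the higher-dimensional Bendixson criteria for differential equations [7]–[10], in particular the idea of spanning a loop by a surface of least area. Versions for maps appear in [11], [12]. Ghosh [13] applies such criteria to continuous-time best responses with scalar actions, and also shows that unequal adjustment speeds can create cycles in socially concave games. In discrete time, area contraction alone does not imply convergence, as the map $\mathrm{diag}(-1,\tfrac12)$ shows. Moreover, our maps are nonsmooth, may preserve area, and may have continua of equilibria.

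### C. Contribution of the paper

Let $n$ be the dimension of each agent's state and $\gamma$ the spectral gap of the network.

- For $n=2$ and any number of agents, every trajectory converges to a single equilibrium if the mismatch is at most an explicit multiple of $\sqrt\gamma$ (Theorem 1). The costs need not be smooth or strictly convex.
- The order $\sqrt\gamma$ is optimal on every undirected network with edge weights bounded below (Theorem 2).
- For $n\ge3$, convergence for all convex costs holds if and only if the weights are proportional (Theorem 3). Otherwise, the network can emulate any scalar differential equation of order $n-1$, in the spirit of Smale's theorem on competing species [14].

The main new tool is an inequality for arbitrary closed chains of states (Lemma 1). It takes the place of Fejér monotonicity.

### D. Organization of the paper

Section II gives an example and Section III states the problem. Section IV contains the main results, Section V treats switching networks, and Section VI concludes. Proofs are in the Appendix.

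### E. Basic notation

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $|\cdot|_2$ for the spectral norm. The vector of ones is $\mathbf 1$. The function $\mathrm{sat}$ is the projection onto $[-1,1]$, and $t_+=\max\{t,0\}$. A collective state is $x=[x_1;\dots;x_N]\in\mathbb R^{nN}$.

### F. Operator-theoretic notation

For $Q\succ0$, let $|z|_Q^2=z^\top Qz$ and
$$\mathrm{prox}_f^Q(z)=\arg\min_y\ f(y)+\tfrac12|y-z|_Q^2 .$$
The set of fixed points of $T$ is $\mathrm{fix}(T)$. In a Hilbert space, $\|u\wedge w\|$ is the area of the parallelogram spanned by $u$ and $w$.

## II. Motivating, illustrative scenario: Robots on rails

Consider $N$ robots in the plane. Robot $i$ moves on the rail $\{t(\cos\vartheta_i,\sin\vartheta_i):|t|\le1\}$ and has cost $\frac12(\mu_i^{-1}-1)t^2$, where $\mu_i\in(0,1]$. In the frame rotated by $\vartheta_i$, its weight matrix is
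$$\begin{bmatrix}1&\sigma_i\\ \sigma_i&1+2\sigma_i^2\end{bmatrix}.\tag{1}$$
If it responds optimally to the average of the positions with coefficients $a_{ij}$, then
$$t_i(k+1)=\mathrm{sat}\Big(\mu_i\sum_j a_{ij}c_{ij}t_j(k)\Big),\qquad c_{ij}=\cos(\vartheta_j-\vartheta_i)+\sigma_i\sin(\vartheta_j-\vartheta_i).\tag{2}$$

Take two robots with $a_{11}=a_{22}=\alpha\in(0,1)$ and $a_{12}=a_{21}=1-\alpha$. For any $\varepsilon>0$, let
$$(\vartheta_1,\sigma_1,\mu_1)=(0,\varepsilon,1),\qquad(\vartheta_2,\sigma_2,\mu_2)=(\arctan(\varepsilon/2),0,\mu).$$
Then $c_{12}c_{21}=1+\varepsilon^2/(4+\varepsilon^2)>1$. Put
$$t^\star_\alpha=\frac{\mu(1-\alpha)c_{21}}{1-\mu\alpha}.$$
For $\mu$ close to one we have $c_{12}t^\star_\alpha>1$, and (2) has exactly three equilibria, $(0,0)$ and $\pm(1,t^\star_\alpha)$.

A nonexpansive map on a convex subset of a Hilbert space has a convex set of fixed points. Hence an arbitrarily small mismatch already rules out every proof based on averagedness.

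## III. Technical setup and problem formulation

There are $N\ge2$ agents with states $x_i\in\mathbb R^n$ and adjacency matrix $P=[a_{ij}]$. We use the model of [1].

**Assumption 1 (Local costs and constraints).** Agent $i$ has cost $J_i(y,z)=f_i(y)+\frac12|y-z|_{Q_i}^2$, with $Q_i\succ0$. The function $f_i$ is proper, lower semicontinuous and convex, and equals $+\infty$ outside a compact convex set $\mathcal X_i$. □

**Assumption 2 (Network).** The matrix $P$ is row stochastic, its graph is strongly connected, and $\underline a:=\min_i a_{ii}>0$. □

Both assumptions hold throughout. Let $\mathcal X=\prod_i\mathcal X_i$ and $A=P\otimes I_n$. The proximal dynamics are
$$x(k+1)=Tx(k),\qquad (Tx)_i=\mathrm{prox}^{Q_i}_{f_i}\big((Ax)_i\big).\tag{3}$$
A *network equilibrium* (NWE) is a point of $\mathrm{fix}(T)$. We also write
$$r_i=\mathrm{Id}-\mathrm{prox}_{f_i}^{Q_i},\qquad R(x)=\big[r_i((Ax)_i)\big]_i=Ax-Tx .$$

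Let $\pi$ be the positive probability vector with $\pi^\top P=\pi^\top$. On collective states we use the inner product $\langle x,y\rangle=\sum_i\pi_ix_i^\top y_i$ and its norm $\|\cdot\|$. Define $\bar x=\sum_i\pi_ix_i$, $\mathrm{var}(x)=\sum_i\pi_i|x_i-\bar x|^2$ and
$$\mathcal D(x)=\|x\|^2-\|Ax\|^2=\sum_{i,j}\pi_ia_{ij}|x_j-(Ax)_i|^2 .$$
This form vanishes exactly on the consensus states. The *spectral gap* $\gamma\in(0,1]$ is the best constant in the second of the inequalities
$$\mathcal D(x)\ge\underline a\,\|x-Ax\|^2,\qquad \mathcal D(x)\ge\gamma\,\mathrm{var}(x).\tag{4}$$
Equivalently, $\sqrt{1-\gamma}$ is the second singular value of $P$ in $\ell^2(\pi)$.

**Definition 1 (Mismatch).** The weights have mismatch at most $\varepsilon$ if there are $S\succ0$, $q_i>0$ and $\kappa\ge1$ such that
$$S\preceq Q_i/q_i\preceq\kappa S\quad\text{for all }i,\qquad \frac{\kappa-1}{2\sqrt\kappa}\le\varepsilon.\qquad\square$$

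Mismatch zero means that the weights are proportional. The weights (1) have mismatch at most $\max_i|\sigma_i|$. Dividing $J_i$ by $q_i$ does not change (3), and a common linear change of coordinates gives $S=I$. All planar estimates are stated after this normalization, so that $I\preceq Q_i\preceq\kappa I$.

**Definition 2 (Safe weights and tolerance).** The weights are *safe* for $P$ if (3) converges to an NWE for all costs and constraints allowed by Assumption 1 and all $x(0)\in\mathcal X$. The *tolerance* $\varepsilon_n^\star(P)$ is the supremum of those $\varepsilon$ for which all $n\times n$ weights with mismatch at most $\varepsilon$ are safe. □

By [3, Th. 1], the weights $Q_i=I$ are safe for every $P$ and $n$. Hence proportional weights are safe, which settles $n=1$. Our problem is to determine the tolerance for $n\ge2$.

## IV. Time-invariant proximal dynamics

### A. Agents in the plane

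**Assumption 3 (Planar states and bounded mismatch).** We have $n=2$, and the weights have mismatch at most $\varepsilon:=\underline a\sqrt\gamma/100$. □

The first result says that a closed chain of states which nearly follows the dynamics must take small steps.

**Lemma 1 (Closed chains).** Let Assumption 3 hold. There is a constant $C$, depending only on $P$, with the following property. For all $y_0,\dots,y_m\in\mathbb R^{2N}$ with $y_m=y_0$, and every 1-Lipschitz $\varphi:\mathbb R^{2N}\to\mathbb R$,
$$\sum_{k<m}\|y_{k+1}-y_k\|^2+\Big\|\sum_{k<m}\varphi(y_k)\big(R(y_{k+1})-R(y_k)\big)\Big\|\le C\sum_{k<m}\|Ty_k-y_{k+1}\|^2 .\tag{5}$$
□

The first term excludes oscillations. The second controls slow drift along a continuum of equilibria.

**Theorem 1 (Global convergence in the plane).** Let Assumption 3 hold. For every $x(0)\in\mathcal X$, the dynamics (3) converge to an NWE, and
$$\sum_{k\ge0}\|x(k+1)-x(k)\|^2\le C\,\mathrm{diam}(\mathcal X)^2 .\tag{6}$$
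□

We call $P$ *undirected* if $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j$.

**Theorem 2 (Sharpness).** Let $P$ be undirected, and let $a$ be its smallest positive entry. Then
$$\frac{\underline a}{100}\sqrt\gamma\ \le\ \varepsilon_2^\star(P)\ \le\ \frac{10}{a^{3/2}}\sqrt\gamma .$$
The upper bound already holds for games of the form (2), with some robots possibly fixed at the origin. □

**Remark 1.** Suppose that each agent averages uniformly over itself and its neighbors. The planar tolerance is then of order $1/N$ on a ring, $1/\sqrt N$ on a square grid, and one on a bounded-degree expander. We have not optimized the numerical constants. □

### B. Agents in dimension three and higher

For a smooth $\phi:\mathbb R^{n-1}\to\mathbb R$, the vector field
$$\Phi(\xi)=(\xi_2,\dots,\xi_{n-1},\phi(\xi))$$
represents a general autonomous scalar differential equation of order $n-1$.

**Proposition 1 (Emulation).** Fix $P$, weights that are not all proportional, a smooth $\phi$ and a closed ball $\mathcal B\subset\mathbb R^{n-1}$. There is a linear map $\Xi:\mathbb R^{nN}\to\mathbb R^{n-1}$ with the following property. For every small $\eta>0$, there are costs that are smooth and strongly convex on their constraint sets, and an open set $\mathcal T_\eta$ with $\Xi\mathcal T_\eta=\mathbb R^{n-1}$, such that $x\in\mathcal T_\eta$ and $\Xi x\in\mathcal B$ imply
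$$x\in\mathrm{int}\,\mathcal X,\qquad Tx\in\mathcal T_\eta,\qquad \Xi Tx=\Xi x+\eta\,\Phi(\Xi x)+O(\eta^2).\tag{7}$$
The error bound is uniform in $x$. □

For $n=2$ the emulated equation has order one and cannot oscillate. For $n\ge3$ it can.

**Theorem 3 (Zero tolerance).** Let $n\ge3$, and let $P$ be any network. The weights are safe if and only if they are proportional. If they are not, there are smooth strongly convex costs and a nonempty open set of initial conditions whose trajectories stay a positive distance from the set of NWE. □

## V. Towards time-varying proximal dynamics

Now keep the weights fixed, and let $P(k)$ range over a finite set $\mathcal P$ of matrices satisfying Assumption 2. Let $T_k$ be the map (3) for $P(k)$, so that $x(k+1)=T_kx(k)$. The signal has *dwell time* $\tau$ if consecutive switches are at least $\tau$ steps apart.

**Corollary 1 (Residual under dwell time).** Let Assumption 3 hold for every matrix in $\mathcal P$. There is $C_{\mathcal P}$ such that, for every signal with dwell time $\tau$,
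$$\limsup_{K\to\infty}\frac1K\sum_{k<K}|x(k)-T_kx(k)|^2\le\frac{C_{\mathcal P}\,\mathrm{diam}(\mathcal X)^2}{\tau},$$
where the diameter is Euclidean. No common equilibrium is required. □

**Remark 2.** With the weights chosen in [1], the dwell-time theorem of that paper asserts convergence to a common equilibrium of all modes. This conclusion fails for arbitrarily small mismatch, whatever the dwell time.

To see this, take the two robots of Section II with $\mu<1$ close to one, and switch between $\alpha=1/3$ and $\alpha=1/2$. The origin is a common equilibrium. However, the segment $\{t_1=1,\ t^\star_{1/2}\le t_2\le t^\star_{1/3}\}$ is invariant, and the two modes contract it towards opposite endpoints. No trajectory in it converges if both modes recur. When the modes alternate every $\tau$ steps and $\tau$ is large, each switch causes a step whose size is bounded below. So the order $1/\tau$ in Corollary 1 is attained. □

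## VI. Conclusion and outlook

Convergence of proximal dynamics for all convex costs is robust to private metrics in the plane, with a margin governed by the spectral gap. In higher dimension it requires exactly proportional weights.

Two questions remain open. The first is the exact order of the planar tolerance on general directed networks, for which Theorem 1 gives a lower bound. The second is whether planar convergence persists under asynchronous updates.

## Appendix

### Preliminary estimates in the plane

Let Assumption 3 hold. The Kantorovich inequality $s^\top Q_is\ge\frac{2\sqrt\kappa}{1+\kappa}|s||Q_is|$ says that, for $s\neq0$,
$$Q_is\ \text{ is a positive multiple of }\ s+s',\quad\text{with }s'\perp s,\ \ |s'|\le\varepsilon|s|.\tag{8}$$
If $s=r_i(z+\zeta)-r_i(z)$, monotonicity of $\partial f_i$ gives
$$(Q_is)^\top(\zeta-s)\ge0.\tag{9}$$
By (8), any pair satisfying (9) has $s^\top\zeta\ge|s|^2-\varepsilon|s||\zeta|$. Therefore
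$$|\zeta-s|^2\le(1+2\varepsilon^2)|\zeta|^2-\tfrac12|s|^2 .\tag{10}$$
In particular, $T$ and each proximal map are 2-Lipschitz, while $R$ and $V:=\mathrm{Id}-T$ are 3-Lipschitz.

The Moreau envelope $m_i(z)=\min_yJ_i(y,z)$ satisfies $r_i=Q_i^{-1}\nabla m_i$. Both $m_i$ and $\frac12|\cdot|^2_{Q_i}-m_i$ are convex. Mollifying $m_i$ therefore approximates $r_i$ uniformly by smooth maps whose Jacobians have the form
$$B_i=Q_i^{-1}H_i,\qquad 0\preceq H_i\preceq Q_i .\tag{11}$$
Let $B=\mathrm{diag}(B_1,\dots,B_N)$. The corresponding Jacobians of $R$, $T$ and $V$ are $BA$, $M=(I-B)A$ and $L=I-M$. Set
$$b=\sum_i\pi_i|B_i|_2,\qquad\beta=\sqrt{\underline a\gamma}/24 .$$

**Lemma 2 (Lengths and areas).** For all matrices (11) and all $u,w\in\mathbb R^{2N}$,
$$\|Mu\|^2+\tfrac{\underline a}{3}\|Lu\|^2\le(1+2\varepsilon^2)\|u\|^2,\tag{12}$$
$$\|Mu\wedge Mw\|+\beta\,\big|\langle Lu,w\rangle-\langle Lw,u\rangle\big|+\tfrac{\gamma}{64}\,b\,\|u\wedge w\|\le\|u\wedge w\|.\tag{13}$$

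*Proof.* Since $H_iQ_i^{-1}H_i\preceq H_i$, the pair $(\zeta,s)=(\zeta,B_i\zeta)$ satisfies (9), hence (10). Thus
$$\|Mu\|^2\le(1+2\varepsilon^2)\|u\|^2-\mathcal D(u)-\tfrac12\|BAu\|^2 .$$
Also $Lu=(u-Au)+BAu$. By (4) and Cauchy–Schwarz,
$$\|Lu\|^2\le(\underline a^{-1}+2)\big(\mathcal D(u)+\tfrac12\|BAu\|^2\big).$$
These two estimates give (12).

*Reduction of (13).* Under a linear recombination of $u$ and $w$, all terms scale by the modulus of the determinant. So we may take $u,w$ orthonormal. We bound the first term by $\frac12(\|Mu\|^2+\|Mw\|^2)$, after which the left side is convex in $B$.

Each $B_i$ is $Q_i$-self-adjoint with spectrum in $[0,1]$, so it is a convex combination of $Q_i$-orthogonal projections. It suffices to treat such projections. By (8), each is $0$, $I$, or $e(e+e')^\top$ with $|e|=1$, $e'\perp e$ and $|e'|\le\varepsilon$. Thus, for $i$ in $\mathcal I:=\{i:B_i\ne0\}$,
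$$1\le|B_i|_2\le2,\qquad |B_i-B_i^\top|_2\le\varepsilon .$$

*Use of the dimension.* Define the $2\times2$ matrices $Z_i=[(Au)_i,\ (Aw)_i]$, and put
$$\Delta_1=\mathcal D(u)+\mathcal D(w),\qquad\Delta_2=\sum_i\pi_i|B_iZ_i|^2,\qquad\Delta=\Delta_1+\tfrac12\Delta_2 .$$
The mean $\bar Z=[\bar u,\bar w]$ of the $Z_i$ has singular values at most one. Its orthogonal polar factor $O$ therefore satisfies
$$|\bar Z-O|^2\le2-|\bar Z|^2=\mathrm{var}(u)+\mathrm{var}(w).$$
By (4),
$$\sum_i\pi_i|Z_i-O|^2=\mathrm{var}(Au)+\mathrm{var}(Aw)+|\bar Z-O|^2\le2\Delta_1/\gamma .$$
Because $n=2$, the matrix $O$ is square, and $|B_iO|_2=|B_i|_2$. Hence $|B_i|_2\le|B_iZ_i|+|B_i|_2|Z_i-O|$. For $i\in\mathcal I$ this gives
$$1\le|B_iZ_i|+|Z_i-O| .$$
Together with $|Z_i|\le\sqrt2+|Z_i-O|$, it yields
$$1\le2\big(|B_iZ_i|^2+|Z_i-O|^2\big),\qquad|Z_i|^2\le8\big(|B_iZ_i|^2+|Z_i-O|^2\big).$$
Summing over $\mathcal I$, we obtain
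$$\sum_{i\in\mathcal I}\pi_i\le\frac{4\Delta}\gamma,\qquad\sum_{i\in\mathcal I}\pi_i|Z_i|^2\le\frac{16\Delta}\gamma .\tag{14}$$

*The three terms.* Apply (10) for $i\in\mathcal I$ only. Since $\varepsilon^2\le\gamma/64$,
$$\|Mu\|^2+\|Mw\|^2\le2-\Delta+32\varepsilon^2\Delta/\gamma\le2-\Delta/2 .$$
Next, write
$$\langle Lu,w\rangle=\langle u-Au,\,w-\mathbf1\otimes\bar w\rangle+\langle BAu,\,w-Aw\rangle+\langle BAu,Aw\rangle,$$
and subtract the same expression with $u$ and $w$ exchanged. By (4) and (14), the three differences have moduli at most
$$\frac{\Delta_1}{\sqrt{\underline a\gamma}},\qquad\sqrt{\frac{\Delta_1\Delta_2}{\underline a}},\qquad\frac\varepsilon2\sum_{i\in\mathcal I}\pi_i|Z_i|^2\le\frac{8\varepsilon\Delta}\gamma .$$
Each is at most $\Delta/\sqrt{\underline a\gamma}$. Finally, (14) gives $b\le8\Delta/\gamma$. The left side of (13) is therefore at most $(1-\Delta/4)+\Delta/8+\Delta/8=1$. ∎

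### Proof of Lemma 1

Inequality (5) passes to pointwise limits of the $r_i$ and $\varphi$. So we may assume that these maps are smooth and that (11) holds.

Read indices modulo $m$. Put $d_k=y_{k+1}-y_k$ and $e_k=Ty_k-y_{k+1}$. Let $\Gamma(k+t)=y_k+td_k$, for $t\in[0,1]$, be the closed polygon through the chain. Define
$$D^2=\sum_k\|d_k\|^2,\qquad E^2=\sum_k\|e_k\|^2,\qquad\Lambda^2=\int_0^m\|L(\Gamma(t))\Gamma'(t)\|^2\,dt .$$

*Step 1: $V$ varies little along the edges.* We have
$$\int_0^1M(\Gamma(k+t))d_k\,dt=d_{k+1}+e_{k+1}-e_k .$$
The squared norms of these vectors sum to at least $D^2-4DE$. Jensen's inequality and (12) give $\frac{\underline a}3\Lambda^2\le2\varepsilon^2D^2+4DE$. Hence
$$\Lambda\le\varepsilon\sqrt{6/\underline a}\;D+\sqrt{12DE/\underline a}\,.\tag{15}$$

*Step 2: the circulation of $V$ is large.* We have $V(y_k)=-d_k-e_k$, and the derivative of $V$ along the $k$th edge is $Ld_k$. By Cauchy–Schwarz,
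$$\Big|\oint_\Gamma\langle V,dx\rangle\Big|\ge D^2-D(E+\Lambda).\tag{16}$$

*Step 3: a thin annulus joins $T\circ\Gamma$ to $\Gamma$.* For $t\in[0,1]$,
$$T\Gamma(k+t)-\Gamma(k+1+t)=(1-t)e_k+te_{k+1}-\int_0^1\big(1_{\{s<t\}}-t\big)L(\Gamma(k+s))d_k\,ds .$$
The kernel has $L^2$ norm at most $1/2$, so this difference has $L^2(0,m)$ norm at most $E+\Lambda/2$. In the straight-line homotopy from $T\circ\Gamma$ to $\Gamma(\cdot+1)$, the velocity of each intermediate curve has $L^2$ norm at most $2D$. The homotopy thus has area at most $D(2E+\Lambda)$.

*Step 4: comparison of spanning discs.* Consider Lipschitz maps of the unit disc into $\mathbb R^{2N}$ with boundary curve $\Gamma$, and count area with multiplicity. Let $\Sigma$ be one whose area is within $\delta>0$ of the infimum. Gluing the annulus of Step 3 to $T\circ\Sigma$ gives another such disc, so
$$\mathrm{area}(\Sigma)\le\mathrm{area}(T\circ\Sigma)+D(2E+\Lambda)+\delta .$$
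The exterior derivative of $\langle V,dx\rangle$ is the form $(u,w)\mapsto\langle Lu,w\rangle-\langle Lw,u\rangle$. Integrate (13) over $\Sigma$, and apply Stokes' theorem and (16). This gives
$$\beta D^2+\frac\gamma{64}\int_\Sigma b\le(2+\beta)DE+(1+\beta)D\Lambda+\delta .$$
Since $\beta\le1/24$, our value of $\varepsilon$ satisfies $(1+\beta)\varepsilon\sqrt{6/\underline a}\le\frac{\sqrt6}4\beta<\frac23\beta$. By (15),
$$\frac\beta3D^2+\frac\gamma{64}\int_\Sigma b\le3DE+4\underline a^{-1/2}D^{3/2}E^{1/2}+\delta .$$
Young's inequality now yields a constant $C_0$, depending only on $\underline a$ and $\gamma$, with
$$D^2+\int_\Sigma b\le C_0(E^2+\delta).\tag{17}$$

*Step 5: the second term of (5).* Let $\|v\|=1$ and $\psi=\langle v,R\rangle$. Then $\|\nabla\psi\|\le\max_i|B_i|_2\le b/\pi_{\min}$, where $\pi_{\min}=\min_i\pi_i$. By Stokes' theorem,
$$\Big|\oint_\Gamma\varphi\,d\psi\Big|=\Big|\int_\Sigma d\varphi\wedge d\psi\Big|\le\frac1{\pi_{\min}}\int_\Sigma b .$$
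The line integral differs from $\sum_k\varphi(y_k)(\psi(y_{k+1})-\psi(y_k))$ by at most $3D^2$. Use (17), take the supremum over $v$, and let $\delta\to0$. ∎

### Proof of Theorem 1

*Step 1: the steps are square summable.* Apply Lemma 1 to the chain $x(0),\dots,x(K),x(0)$. The only nonzero term on the right of (5) is $\|x(K+1)-x(0)\|^2$. Letting $K\to\infty$ proves (6).

The trajectory is bounded and its steps tend to zero. Its set $\Omega$ of limit points is therefore a nonempty, compact, connected subset of $\mathrm{fix}(T)$, and $\rho_k:=\mathrm{dist}(x(k),\Omega)\to0$. If some $\rho_k$ vanishes, the trajectory is eventually constant. Assume from now on that all $\rho_k$ are positive.

*Step 2: $R(x(k))$ converges.* Let $\|v\|=1/3$, so that $\psi=\langle v,R\rangle$ is 1-Lipschitz, and put $\psi_k=\psi(x(k))$. Fix $K$, let $\underline\rho=\min_{k\le K}\rho_k>0$, and define
$$\rho(t)=\min_{k\le K}\big(\rho_k+|t-\psi_k|\big),\qquad\varphi(x)=\min\big\{\rho(\psi(x)),\ (2\,\mathrm{dist}(x,\Omega)-\underline\rho)_+\big\}.$$
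The function $\rho$ is positive and 1-Lipschitz, and $\varphi$ is 2-Lipschitz. For $k\le K$ we have $\varphi(x(k))=\rho(\psi_k)\le\rho_k$.

Let $p\le q\le K$. Since every point of $\Omega$ is a limit point, we can choose $p'<q'$ such that
$$\rho_k\le\underline\rho/2\ \text{ for }k\ge p',\qquad\|x(p')-x(q)\|\le2\rho_q,\qquad\|x(q')-x(p)\|\le2\rho_p .$$
Apply Lemma 1, with $\varphi/2$, to the chain
$$x(p),\dots,x(q),\ x(p'),\dots,x(q'),\ x(p).$$
Only the two jumps contribute to the right side of (5). As $\|V(x(k))\|\le3\rho_k$, that side is at most $25C(\rho_p^2+\rho_q^2)$.

The function $\varphi$ vanishes at $x(p'),\dots,x(q')$. Along this chain, the sum $\sum_k\varphi(y_k)(\psi(y_{k+1})-\psi(y_k))$ therefore equals
$$\sum_{k=p}^{q-1}\rho(\psi_k)(\psi_{k+1}-\psi_k)+\rho(\psi_q)(\psi_{p'}-\psi_q).$$
The last term has modulus at most $2\rho_q^2$. The sum before it differs from $\int_{\psi_p}^{\psi_q}\rho$ by at most $\sum_{k=p}^{q-1}\|x(k+1)-x(k)\|^2$, which (5) also bounds. Hence
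$$\Big|\int_{\psi_p}^{\psi_q}\rho\Big|\le C_1(\rho_p^2+\rho_q^2)\qquad(p,q\le K),$$
where $C_1$ depends only on $P$.

If $k$ attains the minimum defining $\rho(t)$, then $\rho_k\le\rho(t)$ and $|t-\psi_k|\le\rho(t)$. Moreover, $\rho\le\rho(t)$ between $t$ and $\psi_k$. With $C_2=C_1+1$, it follows that
$$\int_t^{t'}\rho\le C_2\big(\rho(t)+\rho(t')\big)^2\qquad\text{for all real }t<t'.$$
For any $t_0$, the function $g(\theta)=\int_{t_0-\theta}^{t_0+\theta}\rho$ thus satisfies $0<g\le C_2(g')^2$ for $\theta>0$. Integrating this inequality, as in density estimates for minimal surfaces, gives $\sqrt{g(\theta)}\ge\theta/(2\sqrt{C_2})$. Hence $g'(\theta)\ge\theta/(2C_2)$. Choosing $t_0\pm\theta$ to be $\psi_p$ and $\psi_q$, we obtain
$$|\psi_p-\psi_q|\le4C_2(\rho_p+\rho_q).$$
Since $K$ is arbitrary, $(\psi_k)$ is a Cauchy sequence. Since $v$ is arbitrary, $R(x(k))$ converges to some $r^\star$.

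*Step 3: geometry of $\Omega$.* Every $\omega\in\Omega$ satisfies $A\omega-\omega=R(\omega)=r^\star$. So any two points of $\Omega$ differ by a consensus vector. For a base point $\omega\in\Omega$, write
$$\Omega=\{\omega+\mathbf1\otimes c:\ c\in\mathcal K_0\},\qquad\mathcal K=\mathrm{conv}\,\mathcal K_0\subset\mathbb R^2 .$$

Suppose that $\Omega$ is not a single point. Being connected, it is uncountable. A segment has two endpoints, and a planar convex body has at most countably many corners. We can therefore choose $\omega$ so that the origin is either in the relative interior of $\mathcal K$, or a boundary point with a unique unit outer normal.

Say that a vector $\nu$ *separates* $y$ if $\nu^\top(y-c)>0$ for all $c\in\mathcal K$. We claim that there is $\delta>0$ such that
$$\text{any two vectors separating the same }y,\ |y|\le\delta,\text{ form an angle of at most }\pi/6.\tag{18}$$
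Indeed, as $y\to0$, unit separating vectors can accumulate only at unit outer normals of $\mathcal K$ at the origin. This proves (18) when there is at most one such normal. In the remaining case, $\mathcal K$ is a segment with normals $\pm\nu_0$. Taking for $c$ the projection of small $y$ onto the segment shows that $\nu^\top\nu_0$ has the sign of $y^\top\nu_0$. So (18) holds again.

*Step 4: the trajectory is trapped near $\omega$.* Put
$$h_i=x_i(k)-\omega_i,\qquad h_i^+=x_i(k+1)-\omega_i,\qquad\zeta_i=\sum_ja_{ij}h_j,\qquad s_i=\zeta_i-h_i^+ .$$
Then $s_i=r_i((A\omega)_i+\zeta_i)-r_i^\star$. For $c\in\mathcal K_0$ we have $r_i((A\omega)_i+c)=r_i^\star$, so (9) gives
$$(Q_is_i)^\top(h_i^+-c)\ge0 .$$
This inequality is affine in $c$, so it holds for all $c\in\mathcal K$.

Suppose that $\max_i|h_i|\le\delta/2$. Then $|\zeta_i|\le\delta$ and $|h_i^+|\le\delta$. If $s_i\ne0$, each point $y=h_i^++ts_i$ with $0<t\le1$ is separated by $Q_is_i$. It therefore lies outside $\mathcal K$, and it is also separated by the unit vector $\nabla\mathrm{dist}(y,\mathcal K)$. By (8) and (18), this gradient forms an angle of at most $\pi/3$ with $s_i$. Integrating over $t$ gives
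$$\mathrm{dist}(h_i^+,\mathcal K)\le\mathrm{dist}(\zeta_i,\mathcal K)-\tfrac12|s_i|\le\sum_ja_{ij}\,\mathrm{dist}(h_j,\mathcal K)-\tfrac12|s_i| .$$
This also holds when $s_i=0$. In addition, $\max_i|h_i^+|\le\max_i|h_i|+\max_i|s_i|$. Consequently,
$$U(k)=\max_i|h_i|+\frac2{\pi_{\min}}\sum_i\pi_i\,\mathrm{dist}(h_i,\mathcal K)$$
satisfies $U(k+1)\le U(k)$ whenever $U(k)\le\delta/2$.

Since $\omega$ is a limit point, $\liminf U(k)=0$. Hence $U(k)\to0$ and $x(k)\to\omega$. This contradicts the supposition in Step 3, so $\Omega$ is a single point. ∎

### Proof of Theorem 2

The lower bound is Theorem 1. For the upper bound, it suffices to give the matrix $[\mu_ia_{ij}c_{ij}]$ in (2) a non-real eigenvalue $\lambda_0$ of modulus one. If $v$ is a small eigenvector, then $\mathrm{Re}(\lambda_0^kv)$ is a trajectory that neither saturates nor converges.

*Case 1: $\gamma>a/100$.* Label two neighbors as 1 and 2, and fix all other agents at the origin, with identity weights. Take $\vartheta_1=0$, $\vartheta_2=\pi/2$, $\mu_1=\mu_2=1$ and $\sigma_1=\sigma_2=\sigma$. The matrix is
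$$\begin{bmatrix}a_{11}&\sigma a_{12}\\-\sigma a_{21}&a_{22}\end{bmatrix}.$$
Its trace lies in $(0,2)$. Its determinant equals one for some positive $\sigma\le1/a\le10a^{-3/2}\sqrt\gamma$, as required.

*Case 2: $\gamma\le a/100$.* We use mismatch $\varepsilon=10\sqrt{\gamma/a}\le1$. The plan is to build two self-amplifying groups and couple them with opposite signs.

The eigenvalues of $P$ are real and at least $2a-1$. Thus $\lambda=\sqrt{1-\gamma}$ is an eigenvalue, and its eigenvector $v$ takes both signs. Let $\mathcal S_1$ and $\mathcal S_2$ be connected components of $\{v>0\}$ and $\{v<0\}$, respectively. Adding adjacent agents one at a time, extend them to a partition of the agents into two connected groups $\mathcal G_1,\mathcal G_2$.

Call an agent of $\mathcal S_l$ *inner* if all its neighbors lie in $\mathcal S_l$. Some inner agents, chosen below, will be *tilted*. For $i\in\mathcal G_l$ and small $\delta\ge0$, set
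$$(\vartheta_i,\sigma_i)=\begin{cases}\big((l-1)\frac\pi2+\arctan\frac\varepsilon2,\ -\varepsilon\big)&\text{if }i\text{ is tilted},\\[2pt]\big((l-1)\frac\pi2,\ \delta\big)&\text{otherwise.}\end{cases}$$
The two diagonal blocks of $[a_{ij}c_{ij}]$ are nonnegative and irreducible. We first choose the tilted agents so that both Perron roots exceed one at $\delta=0$.

Within a group, $c_{ij}=1$ for agents of the same type. For agents of different types,
$$c_\star:=\sqrt{c_{ij}c_{ji}}=\sqrt{1+\frac{\varepsilon^2}{4+\varepsilon^2}}\ge1+\frac{\varepsilon^2}{11}.$$
A diagonal similarity replaces both mixed coefficients by $c_\star$, and makes the block self-adjoint in $\ell^2(\pi)$.

As in the proof of Cheeger's inequality, let $h$ be the restriction of $(|v_i|)_i$ to $\mathcal S_l$, extended by zero and normalized in $\ell^2(\pi)$. Then $Ph\ge\lambda h$ entrywise, so
$$\tfrac12\sum_{i,j}\pi_ia_{ij}(h_i-h_j)^2=1-\langle h,Ph\rangle\le1-\lambda\le\gamma .$$
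Each non-inner agent of $\mathcal S_l$ has a neighbor at which $h$ vanishes. Hence $\sum_{i\text{ inner}}\pi_ih_i^2\ge1-\gamma/a\ge\frac12$. Also, since $a_{ii}\le1-a$,
$$\sum_{j\ne i}a_{ij}h_j\ge(\lambda-a_{ii})h_i\ge\tfrac a2h_i .$$
Tilt each inner agent independently with probability $1/2$. The expected Rayleigh quotient of $h$ for the symmetrized block is at least
$$1-\gamma+\frac{c_\star-1}2\sum_{i\text{ inner}}\pi_ih_i\sum_{j\ne i}a_{ij}h_j\ \ge\ 1-\gamma+\frac{a\varepsilon^2}{88}\ >\ 1 .$$
Some choice in each group therefore gives Perron roots $\varrho_1(\delta),\varrho_2(\delta)$ that exceed one at $\delta=0$. These roots are simple, hence analytic in $\delta$.

Let $G(\delta)$ be $[a_{ij}c_{ij}]$ with the rows of $\mathcal G_l$ divided by $\varrho_l(\delta)$. Edges between the groups join untilted agents. On these edges, $c_{ij}=\delta$ for $i\in\mathcal G_1$ and $c_{ij}=-\delta$ for $i\in\mathcal G_2$. So $G(0)$ is block diagonal, and $1$ is a semisimple double eigenvalue.

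Let $p_l,q_l$ be positive left and right Perron vectors of its blocks, with $p_l^\top q_l=1$. By first-order perturbation theory [16, Ch. II, §2.3], the double eigenvalue splits into $1+\delta\lambda'+o(\delta)$, where $\lambda'$ runs over the eigenvalues of $[p_l^\top G'_{lm}(0)q_m]_{l,m=1,2}$. The diagonal entries of this matrix vanish, because both diagonal blocks of $G(\delta)$ have Perron root one. Its off-diagonal entries are nonzero and have opposite signs.

For small $\delta>0$, the matrix $G(\delta)$ thus has a non-real eigenvalue $\lambda(\delta)$ close to one. For $i\in\mathcal G_l$, take $\mu_i=1/(\varrho_l(\delta)|\lambda(\delta)|)$. These numbers lie in $(0,1)$ for small $\delta$, and they move that eigenvalue to the unit circle. ∎

### Proof of Proposition 1

*Coordinates.* There is a vector $\nu$ for which the $Q_i^{-1}\nu$ are not all parallel. Otherwise every vector would be an eigenvector of each $Q_1Q_i^{-1}$, and the weights would be proportional.

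Use coordinates $(u,y)\in\mathbb R^{n-1}\times\mathbb R$ in which $y$ is the linear functional given by $\nu$. Multiplying $Q_i$ and $f_i$ by the same positive number leaves (3) unchanged. So we may assume that
$$Q_i^{-1}=\begin{bmatrix}S_i+w_iw_i^\top&w_i\\w_i^\top&1\end{bmatrix},\qquad S_i\succ0,$$
where the $w_i$ are not all equal. A linear change of $u$ gives $\sum_i\pi_iS_i=I$. The range of $I-P$ is $\{v:\pi^\top v=0\}$, so there is $\theta\in\mathbb R^N$ with
$$w:=\sum_i\pi_i(\theta-P\theta)_i\,w_i\ne0 .$$

Choose a symmetric $F\succeq I$ with distinct eigenvalues and no eigenvector orthogonal to $w$. The pair $(-F,w)$ is controllable. Its controller canonical form provides an invertible matrix $\Theta$ and a smooth scalar feedback $g$ with
$$\Theta\big(-Fu+w\,g(u)\big)=\Phi(\Theta u).$$
Set $\Xi x=\Theta\bar u$.

*Costs.* Let $\mathcal U$ be a closed ball containing $\Theta^{-1}\mathcal B$ in its interior. On $\mathcal X_i=\mathcal U\times[-y_0,y_0]$, define
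$$f_i(u,y)=\tfrac12y^2+\tfrac\eta2u^\top Fu+\eta\,y\,c_i(u),\qquad c_i(u)=-(2\theta-P\theta)_i\,g(u)-w_i^\top Fu .$$
Fix $y_0>0$ with $y_0|\nabla^2c_i|_2\le\frac12$ on $\mathcal U$ for all $i$. In the Hessian of $f_i$, the Schur complement of the last diagonal entry is $\eta(F+y\nabla^2c_i)-\eta^2\nabla c_i\nabla c_i^\top$. It is positive definite on $\mathcal X_i$ for small $\eta$, so $f_i$ is strongly convex there.

*The invariant tube.* Let
$$\mathcal T_\eta=\Big\{x:\ \sqrt{\mathrm{var}(u)}<C_1\eta,\quad\max_i|y_i-\eta\theta_ig(\bar u)|<C_2\eta^2\Big\}.$$
We choose $C_1$, then $C_2$, and finally $\eta$ small.

Let $x\in\mathcal T_\eta$ with $\Xi x\in\mathcal B$, and put $z=Ax$ and $x^+=Tx$. For small $\eta$, the points $x_i$ and $z_i$ lie in $\mathcal X_i$ at a distance from its boundary that is bounded below, and $\nabla f_i(z_i)=O(\eta)$. Optimality and convexity give $|x_i^+-z_i|_{Q_i}^2\le\nabla f_i(z_i)^\top(z_i-x_i^+)$. Hence $|x_i^+-z_i|\le C_0\eta$ and $|y_i^+|\le C_0\eta$, with $C_0$ independent of $C_1$ and $C_2$. In particular,
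$$\sqrt{\mathrm{var}(u^+)}\le\big(\sqrt{1-\gamma}\,C_1+C_0\big)\eta<C_1\eta$$
once $C_1$ is large.

The point $x_i^+$ is interior, so $x_i^+=z_i-Q_i^{-1}\nabla f_i(x_i^+)$. As $u_i^+-\bar u=O(\eta)$, this reads
$$2y_i^+=\sum_ja_{ij}y_j+\eta(2\theta-P\theta)_i\,g(\bar u)+O(\eta^2),\tag{19}$$
$$u_i^+=\sum_ja_{ij}u_j+w_i\Big(y_i^+-\sum_ja_{ij}y_j\Big)-\eta S_iF\bar u+O(\eta^2).\tag{20}$$
The constants in these error terms do not depend on $C_2$. By (19) and $\bar u^+-\bar u=O(\eta)$,
$$\max_i|y_i^+-\eta\theta_ig(\bar u^+)|\le(C_2/2+C_3)\eta^2,$$
with $C_3$ independent of $C_2$. Taking $C_2>2C_3$ gives $x^+\in\mathcal T_\eta$.

Finally, the bracket in (20) equals $\eta(\theta-P\theta)_i\,g(\bar u)+O(\eta^2)$. Averaging (20) with the weights $\pi_i$ yields
$$\bar u^+=\bar u+\eta\big(-F\bar u+w\,g(\bar u)\big)+O(\eta^2).$$
Multiplying by $\Theta$ proves (7). ∎

### Proof of Theorem 3

Proportional weights are safe, as noted in Section III. For other weights, let $\Phi$ represent the following equation of order $n-1$:
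$$\Big(\frac d{dt}+1\Big)^{n-3}e=0,\qquad e:=\ddot\chi+\chi-(1-\chi^2-\dot\chi^2)\dot\chi .$$
When $e=0$, we have $\frac d{dt}(\chi^2+\dot\chi^2)=2(1-\chi^2-\dot\chi^2)\dot\chi^2$. The unit circle is therefore a hyperbolic attracting cycle of this oscillator. For $n>3$, the oscillator is driven by an exponentially stable linear system. In all cases, $\Phi$ has an asymptotically stable periodic orbit $\mathcal O$.

Choose a ball $\mathcal B$ containing $\mathcal O$ in its interior. There are $\delta,t_0>0$ such that the time-$t_0$ flow maps the $\delta$-neighborhood of $\mathcal O$ into the $\delta/2$-neighborhood, along paths lying in a compact subset of $\mathrm{int}\,\mathcal B$ on which $\Phi\ne0$.

Apply Proposition 1. Start from any $x(0)\in\mathcal T_\eta$ with $\mathrm{dist}(\Xi x(0),\mathcal O)<\delta$; these points form a nonempty open set. By (7) and the discrete Grönwall inequality, $\Xi x(k)$ follows the flow with error $O(\eta)$ for $\lfloor t_0/\eta\rfloor$ steps. For small $\eta$ it then lies in the $\delta$-neighborhood again, so the argument repeats indefinitely.

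By (7), there is $c>0$ with $\|x(k)-Tx(k)\|\ge c\eta$ for all $k$. Since $\mathrm{Id}-T$ is Lipschitz, the trajectory stays a positive distance from $\mathrm{fix}(T)$. ∎

### Proof of Corollary 1

At most $K/\tau+2$ maximal intervals of constant $P(k)$ meet $[0,K)$. Apply (6) on each of them, and compare the finitely many weighted norms with the Euclidean norm. ∎

**Remark 3.** For linear maps, the bound on the first term of (5) is a periodic form of discrete maximal $\ell^2$-regularity, which is studied in [15]. □
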